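\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}

\title{\bf Optimal Consensus from One Quadratic Function:\\ A Short Proof of the Shi--Johansson--Hong Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers continuous-time agents that are attracted both by their neighbors and by their own convex sets. Shi, Johansson and Hong proved that such agents reach a consensus in the intersection of the sets if the switching graph is uniformly jointly strongly connected, or bidirectional and infinitely jointly connected. We give one short, self-contained proof of both cases. The nodes are weighted by a solution of the adjoint equation, and a scalar differential inequality keeps these weights away from zero. A weighted sum of squared distances is then used twice, centered first at a point of the intersection and then at a limit point of the trajectory. No nonsmooth analysis, Barbalat-type lemma or earlier consensus theorem is needed. The argument shows that all agents converge to one point, and it allows the intersection to be unbounded.
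\end{abstract}

{\bf Keywords:} Multi-agent systems, Optimal consensus, Intersection computation, Switching graphs, Adjoint equation

\section{Introduction}

Suppose that each node of a network knows one closed convex set, and that the nodes have to agree on a point common to all the sets. This problem arises when a sum of private convex costs is to be minimized and the costs share a minimizer. A discrete-time solution, which alternates averaging and projection, was analyzed in \cite{nop}. Shi, Johansson and Hong \cite{sjh} studied the continuous-time system in which the two actions are simultaneous. They established optimal consensus for directed graphs under uniform joint strong connectivity, and for bidirectional graphs with no bound on the time needed to become jointly connected.

The proof in \cite{sjh} has three stages: the distances from the agents to the intersection have a common limit, this limit is zero, and the agents agree. Each stage treats the two classes of graphs separately. The tools include Dini derivatives, estimates passed from node to node, supporting hyperplanes, and invariant sets generated by iterated projections. The shortest later treatment of both cases that we know is due to Proskurnikov and Cao \cite[Theorem 16]{pc}. It rests on two theorems about Laplacian differential inequalities \cite[Theorems 9 and 11]{pc}, one for each class of graphs, followed by a Barbalat-type argument and two robust consensus results from \cite{sj}.

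A different line of work weights the nodes by an absolute probability sequence in the sense of Kolmogorov, that is, by a solution of the adjoint dynamics. Touri and Nedi\'c \cite{tn} built quadratic comparison functions from such weights. Nedi\'c and Liu \cite{nl} applied them to discrete-time projected consensus, assuming a rooted graph at every step and uniformly positive node weights. Parasnis, Franceschetti and Touri \cite{pft} characterized uniform positivity by approximate reciprocity, a relaxation of cut-balance \cite{ht} and of its integrated form \cite{mh}. Their continuous-time proof samples the system and uses an induction for products of substochastic matrices.

The goal of this paper is to prove the full result of \cite{sjh} with such a quadratic function, without invoking any of the theorems above. Two observations make the proof short. First, if a set of nodes is much lighter than every set obtained by adding one node to it, then all nodes outside it are heavy. This gives uniform positivity in a few lines. Second, the quadratic function may be centered at a different point for each agent. Near a limit point of the trajectory, the resulting error is bounded by the dissipation, which is integrable. This gives convergence, and consensus and optimality then follow at once.

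Grouping agents by the equal components of a limit point is an idea from Moreau's treatment of bidirectional discrete-time consensus \cite{mor}. Recentering at a limit point is also familiar from the theory of paracontractions \cite{ekn}. What we contribute is the direct proof of positivity, the estimate for the recentered function, and the proof of the theorem that results from them.

Section 2 fixes notation, and Section 3 states the problem and the theorems. Section 4 constructs the quadratic function, Section 5 derives the theorems from it, and Section 6 concludes.

\section{Preliminaries}

This section collects the few notions from graph theory and convex analysis that are used below.

Let $\V=\{1,\dots,N\}$. An arc $(j,i)$ of a digraph on $\V$ goes from $j$ to $i\neq j$. A digraph is {\it bidirectional} if the reverse of every arc is an arc. We call a nonempty proper subset $S$ of $\V$ a {\it cut}, and write $S^c=\V\setminus S$. The arc $(j,i)$ {\it enters} $S$ if $i\in S$ and $j\notin S$. A digraph is {\it strongly connected} if every node can be reached from every other, or equivalently, if every cut is entered by an arc. For bidirectional graphs we simply say {\it connected}.

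A switching graph is written $\G_{\sigma(t)}=(\V,\E_{\sigma(t)})$, $t\geq0$, where $\sigma$ is piecewise constant and, by convention, right-continuous. The {\it joint graph} $\G(I)$ contains the arcs that are present at some time in the interval $I$.

For a nonempty closed convex set $X\subseteq\R^m$, let $P_X$ be the Euclidean projection onto $X$, and put $|v|_X=|v-P_X(v)|$. The map $P_X$ is continuous, and $\langle P_X(v)-y,P_X(v)-v\rangle\leq0$ for all $y\in X$. Equivalently,
\begin{equation}\label{proj}
\langle v-y,\,P_X(v)-v\rangle\leq-|v|_X^2,\qquad v\in\R^m,\ y\in X.
\end{equation}

\section{Problem Formulation and Main Results}

In this section we recall the model of \cite{sjh} and state the results to be proved.

\subsection{Multi-agent Model}

Agent $i\in\V$ has a state $x_i\in\R^m$ and observes the set $X_i$ of minimizers of its cost $f_i$. Its neighbors at time $t$ form the set $N_i(\sigma(t))=\{j:(j,i)\in\E_{\sigma(t)}\}$.

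\medskip
\noindent{\bf A1} {\it (Dwell Time)} Switching instants of $\sigma$ are at least $\tau_D>0$ apart.

\noindent{\bf A2} {\it (Convexity)} Every $X_i$ is closed and convex.

\noindent{\bf A3} {\it (Nonempty Intersection)} $X_0=\bigcap_{i=1}^NX_i\neq\emptyset$.

\begin{remark}
Under A3, the minimizers of $\sum_if_i$ are exactly the points of $X_0$. In \cite{sjh}, $X_0$ is also required to be bounded. We do not need this.
\end{remark}

\begin{defn}
(i) $\G_{\sigma(t)}$ is uniformly jointly strongly connected (UJSC) if, for some $T>0$, all the graphs $\G([t,t+T))$, $t\geq0$, are strongly connected.

(ii) A switching graph that is bidirectional at all times is infinitely jointly connected (IJC) if all the graphs $\G([t,\infty))$, $t\geq0$, are connected.
\end{defn}

\subsection{Distributed Control}

With $x=(x_1,\dots,x_N)$, the closed-loop system is
\begin{equation}\label{sys}
\dot x_i=\sum_{j\in N_i(\sigma(t))}a_{ij}(x,t)(x_j-x_i)+P_{X_i}(x_i)-x_i,\qquad i\in\V,
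\end{equation}
started at a time $t_0\geq0$. The arc weights need not be symmetric, even for bidirectional graphs.

\medskip
\noindent{\bf A4} {\it (Weights Rule)} The functions $a_{ij}$ are continuous and take values in a fixed interval $[a_\ast,a^\ast]\subset(0,\infty)$.
\medskip

Assumptions A1--A4 are in force throughout.

\begin{remark}\label{exist}
The right-hand side of (\ref{sys}) is continuous between switching instants. It grows at most linearly in $x$, because $|x_i|_{X_i}\leq|x_i-z|$ for $z\in X_0$. Hence solutions exist and extend, forward and backward, to all times $t\geq t_0$. They need not be unique.
\end{remark}

\begin{defn}
System (\ref{sys}) achieves a global optimal consensus if every solution satisfies $|x_i(t)|_{X_0}\to0$ and $|x_i(t)-x_j(t)|\to0$ as $t\to\infty$, for all $i,j\in\V$.
\end{defn}

\subsection{Main Results}

The following statements contain Theorems 3.1 and 3.2 of \cite{sjh}. The first concerns directed graphs.

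\begin{thm}\label{thmD}
If $\G_{\sigma(t)}$ is UJSC, then along every solution of (\ref{sys}) all agents converge to one point of $X_0$. In particular, a global optimal consensus is achieved.
\end{thm}

The second concerns bidirectional graphs.

\begin{thm}\label{thmB}
Let $\G_{\sigma(t)}$ be bidirectional. If it is IJC, the conclusion of Theorem \ref{thmD} holds. If it is not IJC and $X_0$ has more than one point, a global optimal consensus is not achieved.
\end{thm}

\begin{remark}
The last assertion is the ``in general only if'' part of \cite[Theorem 3.2]{sjh}. Some restriction on the sets is unavoidable there: if every $X_i$ is $\{0\}$, the agents reach an optimal consensus without communicating.
\end{remark}

\section{A Weighted Distance Function}

In this section we construct the function on which the proof is based. From here through Proposition \ref{cons}, the graph is either UJSC, or bidirectional and IJC, and $x(t)$ is a fixed solution of (\ref{sys}). Differential relations are understood to hold almost everywhere.

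Put $w_{ij}(t)=a_{ij}(x(t),t)$ if $j\in N_i(\sigma(t))$, and $w_{ij}(t)=0$ otherwise. The total weight of the arcs entering a cut $S$ is
$$
w_S(t)=\sum_{i\in S,\ j\notin S}w_{ij}(t).
$$
Thus $w_{S^c}$ is the total weight of the arcs leaving $S$.

\subsection{Directed and Bidirectional Graphs}

The two connectivity conditions are used only through the next lemma. Property (\ref{recip}) is the approximate reciprocity of \cite{pft}.

\begin{lem}\label{cuts}
There is $K>0$ such that every cut $S$ satisfies
\begin{align}
\int_s^t w_S&\leq K+K\int_s^t w_{S^c},\qquad t_0\leq s\leq t,\label{recip}\\
\int_{t_0}^\infty w_S&=\infty.\label{flow}
\end{align}
\end{lem}

\noindent{\it Proof.} By A1 and A4, if an arc enters $S$ at a time $\theta\geq t_0+\tau_D$, then $\int_{\theta-\tau_D}^{\theta+\tau_D}w_S\geq a_\ast\tau_D$.

{\it Directed case.} Put $T_0=T+2\tau_D$ and $M=N^2a^\ast T_0$. For every cut $S$ and every $s\geq t_0$, there is such a $\theta$ in $[s+\tau_D,s+\tau_D+T)$. Hence $a_\ast\tau_D\leq\int_s^{s+T_0}w_S\leq M$, which gives (\ref{flow}). The upper bound for $S$ and the lower bound for $S^c$ give (\ref{recip}), since
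$$
\int_s^tw_S\leq M+M\Big\lfloor\frac{t-s}{T_0}\Big\rfloor\leq M+\frac{M}{a_\ast\tau_D}\int_s^tw_{S^c}.
$$

{\it Bidirectional case.} There are arbitrarily large such $\theta$, which gives (\ref{flow}). Reversing the arcs shows that $w_S\leq(a^\ast/a_\ast)w_{S^c}$, which gives (\ref{recip}). \hfill$\square$

\subsection{Node Weights}

We weight the nodes by a solution of the linear adjoint equation
\begin{equation}\label{adj}
\dot\pi_i=\sum_{j}(\pi_iw_{ij}-\pi_jw_{ji}),\qquad i\in\V.
\end{equation}
The existence of a uniformly positive solution is known \cite[Theorem 3]{pft}. Here is a direct proof.

\begin{lem}\label{weights}
There are $\gamma>0$ and a solution of (\ref{adj}) such that $\gamma\leq\pi_i(t)\leq N$ for all $i\in\V$ and $t\geq t_0$.
\end{lem}

\noindent{\it Proof.} Fix an integer $n>t_0$, and solve (\ref{adj}) on $[t_0,n]$ backward from $\pi_i(n)=1$, $i\in\V$. While all components are nonnegative we have $\dot\pi_i\leq\pi_i\sum_jw_{ij}$, so none of them can reach zero as time decreases. Write $\pi_S=\sum_{i\in S}\pi_i$. When (\ref{adj}) is summed over $i\in S$, the terms with $j\in S$ cancel:
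\begin{equation}\label{mass}
\dot\pi_S=\sum_{i\in S,\ j\notin S}(\pi_iw_{ij}-\pi_jw_{ji}).
\end{equation}
In particular $\pi_\V\equiv N$.

Let $\rho=e^{-K}/(K+1)$. We show by downward induction on the cardinality $\#S$ that
$$
\pi_S\geq\rho^{N-\#S}\quad\mbox{on }[t_0,n]
$$
for every nonempty $S$. This is clear for $S=\V$. Let $S$ be a cut, and put $c=\rho^{N-\#S-1}$ and $b=c/(K+1)$. We must show that $\pi_S(s)\geq e^{-K}b$ for each $s\in[t_0,n]$, so we may assume that $\pi_S(s)<b$. As $\pi_S(n)\geq1>b$, there is a first $t>s$ with $\pi_S(t)=b$. On $[s,t]$ the induction hypothesis gives, for every $j\notin S$,
$$
\pi_j=\pi_{S\cup\{j\}}-\pi_S\geq c-b=Kb\geq K\pi_S.
$$
By (\ref{mass}), therefore, $\dot\pi_S\leq(w_S-Kw_{S^c})\,\pi_S$ on $[s,t]$. Integrating and using (\ref{recip}), we get $b=\pi_S(t)\leq e^K\pi_S(s)$. This completes the induction.

Thus $\gamma\leq\pi_i\leq N$ on $[t_0,n]$, where $\gamma=\rho^{N-1}$ does not depend on $n$. Let $n\to\infty$ along a subsequence for which the vectors $\pi(t_0)$ converge. Since (\ref{adj}) is linear, the solutions converge at every time to a solution with the same bounds. \hfill$\square$

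\subsection{Distance Function}

Fix the weights of Lemma \ref{weights}. For $p=(p_1,\dots,p_N)\in X_1\times\dots\times X_N$, define the distance function and the dissipation by
$$
V_p(t)=\sum_i\pi_i|x_i-p_i|^2,\qquad
D(t)=\sum_{i,j}\pi_iw_{ij}|x_j-x_i|^2+2\sum_i\pi_i|x_i|_{X_i}^2.
$$
Note that $D$ does not depend on $p$.

\begin{lem}\label{dist}
For every $p\in X_1\times\dots\times X_N$,
\begin{equation}\label{key}
\dot V_p\leq-D+\sum_{i,j:\ p_i\neq p_j}\pi_iw_{ij}|x_j-p_i|^2.
\end{equation}
\end{lem}

\noindent{\it Proof.} We have $2\langle x_i-p_i,x_j-x_i\rangle=|x_j-p_i|^2-|x_i-p_i|^2-|x_j-x_i|^2$. Together with (\ref{proj}) and (\ref{sys}), this gives
$$
\sum_i\pi_i\frac{d}{dt}|x_i-p_i|^2\leq-D+\sum_{i,j}\pi_iw_{ij}\big(|x_j-p_i|^2-|x_i-p_i|^2\big).
$$
By (\ref{adj}),
$$
\sum_i\dot\pi_i|x_i-p_i|^2=\sum_{i,j}\pi_iw_{ij}\big(|x_i-p_i|^2-|x_j-p_j|^2\big).
$$
Adding the two, we obtain $\dot V_p\leq-D+\sum_{i,j}\pi_iw_{ij}(|x_j-p_i|^2-|x_j-p_j|^2)$. The terms with $p_i=p_j$ vanish, and (\ref{key}) follows. \hfill$\square$

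\section{Global Optimal Consensus}

In this section we first show that each agent converges to a point of its own set, and then that these points coincide.

\subsection{Set Convergence}

\begin{prop}\label{conv}
The function $D$ is integrable on $[t_0,\infty)$, and $x(t)$ converges to a point $p\in X_1\times\dots\times X_N$.
\end{prop}

\noindent{\it Proof.} We apply Lemma \ref{dist} twice.

{\it Step 1: a center in $X_0$.} Take $z\in X_0$ and $\bar z=(z,\dots,z)$. Then (\ref{key}) reads $\dot V_{\bar z}\leq-D$. Hence $D$ is integrable, and $x(t)$ is bounded because $\pi_i\geq\gamma$. We can therefore choose $s_n\to\infty$ such that $D(s_n)\to0$ and $x(s_n)$ converges, say to $p$. Since $2\gamma|x_i|_{X_i}^2\leq D$ and $X_i$ is closed, $p_i\in X_i$ for every $i$. Since $\pi_i\leq N$, we also have $V_p(s_n)\to0$.

{\it Step 2: the center $p$.} Choose $r>0$ such that $|p_i-p_j|\geq3r$ whenever $p_i\neq p_j$. At any time when $V_p<\gamma r^2$, each $x_i$ is within $r$ of $p_i$. For $p_i\neq p_j$ we then have $|x_j-x_i|\geq r$, and so
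$$
|x_j-p_i|\leq|x_j-x_i|+r\leq2|x_j-x_i|.
$$
The sum in (\ref{key}) is then at most $4D$. Thus
\begin{equation}\label{trap}
\dot V_p\leq3D\qquad\mbox{whenever }V_p<\gamma r^2.
\end{equation}
By Step 1, the numbers $\varepsilon_n=V_p(s_n)+3\int_{s_n}^\infty D$ tend to zero. Take any $n$ with $\varepsilon_n<\gamma r^2$. After time $s_n$ the function $V_p$ cannot reach $\gamma r^2$, since at the first such time (\ref{trap}) would give $V_p\leq\varepsilon_n$. So (\ref{trap}) applies on all of $[s_n,\infty)$, and $V_p\leq\varepsilon_n$ there. Hence $V_p(t)\to0$, and $x(t)\to p$. \hfill$\square$

\subsection{Consensus Analysis}

\begin{prop}\label{cons}
The limit $p$ satisfies $p_1=\dots=p_N\in X_0$.
\end{prop}

\noindent{\it Proof.} Suppose that $S=\{i:p_i=p_1\}$ is a cut, and let $r$ be as above. For all large $t$ we have $|x_j-x_i|\geq r$ whenever $i\in S$ and $j\notin S$, so $D\geq\gamma r^2w_S$. As $D$ is integrable, this contradicts (\ref{flow}). Hence $p_1=p_i\in X_i$ for every $i$. \hfill$\square$

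\medskip
It remains to prove necessity, for which we use the usual construction (compare \cite{mor,sjh}).

\begin{prop}\label{nec}
Let $\G_{\sigma(t)}$ be bidirectional but not IJC, and let $X_0$ contain two points $q\neq q'$. Then, for every $t_0\geq0$, some solution of (\ref{sys}) on $[t_0,\infty)$ does not reach a consensus.
\end{prop}

\noindent{\it Proof.} There are a time $t_1\geq t_0$ and a cut $S$ such that no arc joins $S$ and $S^c$ during $[t_1,\infty)$. On this interval, set $x_i\equiv q$ for $i\in S$ and $x_i\equiv q'$ for $i\notin S$. This solves (\ref{sys}), and by Remark \ref{exist} it extends backward to $t_0$. \hfill$\square$

\medskip
Propositions \ref{conv} and \ref{cons} prove Theorem \ref{thmD} and the first assertion of Theorem \ref{thmB}. Proposition \ref{nec} proves the second assertion.

\begin{remark}
The proofs of Lemmas \ref{weights} and \ref{dist} and of Propositions \ref{conv} and \ref{cons} are valid for any nonnegative, locally integrable weights $w_{ij}(t)$ that satisfy (\ref{recip}) and (\ref{flow}). This includes both cases of \cite[Theorem 16]{pc}, where no dwell time is assumed. In the first case, the integrals of $w_S$ over windows of a fixed length lie between two positive constants, as in the directed case of Lemma \ref{cuts}. In the second, $w_S\leq Kw_{S^c}$ and (\ref{flow}) are the hypotheses.
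\end{remark}

\begin{remark}
As in \cite{sjh}, the projection term in (\ref{sys}) may be multiplied by a gain $b_i(x_i,t)\geq b_\ast>0$. The convergence proof applies to every solution on $[t_0,\infty)$ once the factor $2$ in the definition of $D$ is replaced by $2b_\ast$.
\end{remark}

\section{Conclusions}

Both optimal consensus theorems of \cite{sjh} were derived from the single inequality (\ref{key}). The communication graph entered through two properties of its cuts. Approximate reciprocity gave uniformly positive node weights and hence convergence, and infinite flow forced the limits to agree. Since each agent converges to a point of its own set, optimality required no separate argument. Beyond elementary analysis, the proof used only the projection inequality (\ref{proj}) and the existence theory for ordinary differential equations.

\begin{thebibliography}{99}

\bibitem{sjh} G. Shi, K. H. Johansson and Y. Hong, Reaching an optimal consensus: dynamical systems that compute intersections of convex sets, {\it IEEE Trans. Automatic Control}, vol. 58, 2013. arXiv:1112.1333.

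\bibitem{nop} A. Nedi\'c, A. Ozdaglar and P. A. Parrilo, Constrained consensus and optimization in multi-agent networks, {\it IEEE Trans. Automatic Control}, vol. 55, 2010. arXiv:0802.3922.

\bibitem{pc} A. V. Proskurnikov and M. Cao, Differential inequalities in multi-agent coordination and opinion dynamics modeling, {\it Automatica}, vol. 85, 2017. Theorem numbers refer to arXiv:1610.03373.

\bibitem{sj} G. Shi and K. H. Johansson, Robust consensus for continuous-time multiagent dynamics, {\it SIAM J. Control and Optimization}, vol. 51, 2013.

\bibitem{tn} B. Touri and A. Nedi\'c, Product of random stochastic matrices, {\it IEEE Trans. Automatic Control}, vol. 59, 2014. arXiv:1110.1751.

\bibitem{nl} A. Nedi\'c and J. Liu, Lyapunov approach to consensus problems, arXiv:1407.7585, 2014.

\bibitem{pft} R. Parasnis, M. Franceschetti and B. Touri, A Perron--Frobenius theorem for strongly aperiodic stochastic chains, arXiv:2204.00573, 2022.

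\bibitem{ht} J. M. Hendrickx and J. N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, {\it IEEE Trans. Automatic Control}, vol. 58, 2013.

\bibitem{mh} S. Martin and J. M. Hendrickx, Continuous-time consensus under non-instantaneous reciprocity, {\it IEEE Trans. Automatic Control}, vol. 61, 2016.

\bibitem{mor} L. Moreau, Time-dependent unidirectional communication in multi-agent systems, arXiv:math/0306426, 2003.

\bibitem{ekn} L. Elsner, I. Koltracht and M. Neumann, Convergence of sequential and asynchronous nonlinear paracontractions, {\it Numerische Mathematik}, vol. 62, 1992.

\end{thebibliography}

\end{document}
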